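\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Acceleration of Gradient Descent by Extrapolation:\\ Sharp Non-Convex Rates for Every Level of Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Yuan, Yang, Jin and Yang proved that gradient descent with extrapolation reaches squared gradient norm $O(L\Delta/T)$ on $L$-smooth non-convex functions, and suggested that extrapolation accelerates. We quantify the acceleration in terms of a bound $\mu\le L$ on the negative curvature. When the gradient step is taken from the extrapolated point, one constant extrapolation coefficient replaces the factor $L$ by $\Theta(L^{2/3}\mu^{1/3})$, and we find the exact leading constant for every $\mu$. For the best iterate, no method with constant positive coefficients has a smaller constant. For the sum of squared gradients after a burn-in, no deterministic method has a smaller constant, and no randomized method has a smaller order. A periodic schedule of coefficients improves the best-iterate bound to $2\sqrt2\,\pi\sqrt{L\mu}\,\Delta/T$. We also compute the exact worst case of the original update for step sizes up to $1/(2L)$, and show that no constant step size gives it such an acceleration.
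\end{abstract}

\section{Introduction}
This paper concerns the \textbf{non-convex} problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}f(x),
\end{equation}
where $\nabla f$ is $L$-Lipschitz and the initial gap $\Delta=f(x_0)-\inf f$ is finite. Xu et al.~\cite{xu} studied gradient descent with extrapolation (GDE). Starting from $z_0=x_0$ and $g_0=0$, it iterates
\begin{equation}\label{eq:gde}
x_t=z_{t-1}-\eta g_{t-1},\qquad g_t=\nabla f(x_t),\qquad z_t=z_{t-1}-\eta g_t .
\end{equation}
Their main theorem states that, for $\eta\le 1/(12L)$,
\begin{equation}\label{eq:xu}
\min_{1\le t\le T}\|\nabla f(x_t)\|^2\le\frac{8\Delta}{\eta T}-\frac1{\eta^2T}\sum_{t=0}^{T-1}\|x_{t+1}-x_t\|^2 .
\end{equation}
They read the negative term as evidence that extrapolation can outperform gradient descent (GD). The order $1/T$ cannot be improved~\cite{cdhs20}, so a worst-case gain must appear in the factor multiplying $\Delta/T$. We study this factor as a function of $L$ and of a bound $\mu$ on the negative curvature of $f$. The choice $\mu=L$ is always valid, so every function covered by (\ref{eq:xu}) is covered here. We prove the following.
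\begin{itemize}
\item With the gradient step taken from the extrapolated point, a constant extrapolation coefficient gives an explicit factor $C_*L\le 2.39\,L^{2/3}\mu^{1/3}$ (Theorem~\ref{thm:const}). The gain over (\ref{eq:xu}), and over GD with any constant step size, is unbounded as $\mu/L\to0$.
\item The constant $C_*$ is optimal for every $\mu$ in two senses. One covers all deterministic methods and the sum of squared gradients (Theorem~\ref{thm:all}). The other covers methods with constant positive coefficients and the best iterate (Theorem~\ref{thm:lti}). In the first sense, randomization cannot improve the order $L^{2/3}\mu^{1/3}$.
\item Periodic coefficients overcome the second barrier and give the factor $2\sqrt2\,\pi\sqrt{L\mu}$ for the best iterate (Theorem~\ref{thm:per}).
\item For the unchanged update (\ref{eq:gde}), we replace (\ref{eq:xu}) by the exact worst case for all $T\ge2$ and $\eta\le1/(2L)$, and show that the step-size threshold is $2/(3L)$ (Theorem~\ref{thm:orig}).
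\end{itemize}

\section{Related Work}
The update (\ref{eq:gde}) is Popov's one-gradient variant~\cite{popov} of the extragradient method. The update we mostly use is Nesterov's~\cite{nes83}. On non-convex problems, Ghadimi and Lan~\cite{gl} showed that a method of this type matches the order of GD. The closest earlier analysis is that of Wen, Chen and Pong~\cite{wcp}. They proved that accumulation points are stationary when the extrapolation coefficient stays below $\sqrt{L/(L+\mu)}$. Theorems~\ref{thm:const} and~\ref{thm:lti} give the exact leading constant for every constant positive coefficient in that range.

The sharpest bounds for GD are due to Abbaszadehpeivasti, de Klerk and Zamani~\cite{akz} and to Rotaru, Glineur and Patrinos~\cite{rgp}. With the best constant step size, the factor is $\frac{3\sqrt3}4L$ when $\mu=L$, and it is at least $L/2$ for every $\mu>0$. For $\mu=L$ and short horizons, Das Gupta, Van Parys and Ryu~\cite{dvr} numerically designed momentum methods that are slightly better than GD.

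The factor $\sqrt{L\mu}$ is known for methods that solve a sequence of regularized subproblems. Carmon et al.~\cite{cdhs18} obtained it up to logarithms, and Lan, Ouyang and Zhang~\cite{loz} removed the logarithms. Linear-span methods cannot improve this order~\cite{zg}. Thus the order in Theorem~\ref{thm:per} is not new. What that theorem adds is that predetermined extrapolation alone attains it, with a small explicit constant. The guarantees in \cite{cdhs18,loz} concern selected points and not the whole trajectory. To our knowledge, neither the upper nor the lower bounds of order $L^{2/3}\mu^{1/3}$ have appeared before. Acceleration under a Lipschitz Hessian~\cite{ll,zhou} is a separate question, and we make no such assumption.

Several of our tools are borrowed. Averaging affine minorants is the idea behind estimate sequences~\cite{nes04}, and is related to the weighted off-by-one constraints of~\cite{lrp}. The backward recursion in Section~\ref{sec:per} is modeled on the convex methods OGM-G~\cite{kf} and FISTA-G~\cite{lpr}. The scale-invariant adversary in Theorem~\ref{thm:all} follows classical arguments for linear search~\cite{bn}.

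\section{Preliminaries}
All results use the following conditions.
\begin{ass}\label{ass}
(i) $\nabla f$ is $L$-Lipschitz; (ii) $f_*=\inf f$ is finite; (iii) $f+\frac\mu2\|\cdot\|^2$ is convex, where $0<\mu\le L$.
\end{ass}
\noindent\textbf{Remark.} Condition (i) implies (iii) with $\mu=L$. We write
\[
\kappa=L/\mu,\qquad \lambda=1/(\kappa+1),\qquad \nu=1-\lambda .
\]
In all proofs we divide $f$ by $L$. Then $L=1$, $\mu=1/\kappa$, $\nu=1/(1+\mu)$ and $\lambda=\mu\nu$.

\begin{definition}[Rate constants]
For $\sigma\in(0,1)$ let
\[
\psi(\sigma)=\frac{\kappa(1-\sigma)}\sigma-1,\qquad
C(\sigma)=2\lambda\Big[\frac1{1-\sigma^2}+\psi(\sigma)^2\Big],\qquad
C_*=\min_{0<\sigma<1}C(\sigma).
\]
\end{definition}

We need the interpolation inequality for bounded curvature~\cite{thg,rgp}, in the following form.
\begin{lemma}\label{lem:int}
Let Assumption~\ref{ass} hold with $L=1$. For a point $x$ put $g=\nabla f(x)$, $z=x-g$ and $F=f(x)-\frac12\|g\|^2$. Define $g',z',F'$ likewise for $x'$. Then $F\ge f_*$, and the following two equivalent inequalities hold:
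\begin{align}
f(x)-f(x')&\ge\ip{g'}{x-x'}+\tfrac12\|g-g'\|^2-\tfrac\lambda2\|z-z'\|^2,\label{eq:int1}\\
F-F'&\ge\ip{g'}{z-z'}-\tfrac\lambda2\|z-z'\|^2.\label{eq:int2}
\end{align}
\end{lemma}
\begin{proof}
Smoothness gives $F\ge f(z)\ge f_*$. The function $f+\frac\mu2\|\cdot\|^2$ is convex and $(1+\mu)$-smooth. With $a=x-x'$ and $e=g-g'$, the standard inequality for such functions \cite[Theorem 2.1.5]{nes04} reads
\[
f(x)-f(x')-\ip{g'}a\ge\tfrac\nu2\|e+\mu a\|^2-\tfrac\mu2\|a\|^2=\tfrac12\|e\|^2-\tfrac\lambda2\|a-e\|^2 .
\]
This is (\ref{eq:int1}). Substituting the definitions of $F$ and $F'$ gives (\ref{eq:int2}).
\end{proof}

\section{Main Results}
We treat constant extrapolation first and periodic extrapolation second. The lower bounds follow, and the last subsection returns to (\ref{eq:gde}).

\subsection{Gradient Descent with Constant Extrapolation}
In (\ref{eq:gde}), the extrapolated point is $x_t=z_{t-1}+(z_{t-1}-z_{t-2})$ and the gradient step starts at $z_{t-1}$. Algorithm~\ref{alg} scales the extrapolation by $\beta_t$ and starts the gradient step at $x_t$. It still uses one gradient per iteration.

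\begin{algorithm}[ht]
\caption{Gradient descent with Nesterov extrapolation}\label{alg}
\begin{algorithmic}
\STATE Set $z_{-1}=x_0$ and $z_0=x_0-\nabla f(x_0)/L$
\FOR{$t=1,2,\ldots$}
\STATE $x_t=z_{t-1}+\beta_t(z_{t-1}-z_{t-2})$
\STATE $z_t=x_t-\nabla f(x_t)/L$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:const}
Under Assumption~\ref{ass}, run Algorithm~\ref{alg} with $\beta_t\equiv\beta\in(0,\sqrt\nu)$. Let $\sigma\in(0,\nu)$ solve $(1-\sigma)(1-\beta\sigma)=\lambda$. There is a number $T_0=T_0(\kappa,\beta)$, given in (\ref{eq:T0}), such that for all $T,k>T_0$,
\begin{equation}\label{eq:main}
\min_{1\le t\le T}\|\nabla f(x_t)\|^2\le\frac{C(\sigma)L\Delta}{T-T_0},\qquad
\sum_{t=k}^\infty\|\nabla f(x_t)\|^2\le\frac{C(\sigma)L\Delta}{1-T_0/k}.
\end{equation}
If $\sigma_*$ minimizes $C$, then $\beta_*=\frac{\nu-\sigma_*}{\sigma_*(1-\sigma_*)}$ is admissible and gives $C(\sigma)=C_*$ and $T_0=O(\kappa^{2/3})$. Moreover,
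\begin{equation}\label{eq:third}
C_*L\le 3\cdot2^{-1/3}L^{2/3}\mu^{1/3},
\end{equation}
and the ratio of the two sides tends to $1$ as $\kappa\to\infty$.
\end{thm}
\noindent\textbf{Remark.} An iterate with $\|\nabla f(x_t)\|\le\epsilon$ appears within $C_*L\Delta/\epsilon^2+O(\kappa^{2/3})$ steps. The leading term is smaller than that of constant-step GD by a factor of order $\kappa^{1/3}$. At $\kappa=1$ the gain is slight, as $C_*\approx1.2984$ and $3\sqrt3/4\approx1.2990$. At $\kappa=10^3$ we have $C_*\approx0.216$. The first term of (\ref{eq:xu}) has constant at least $96$ for every $\kappa$.

\medskip
Both upper bounds for Algorithm~\ref{alg} come from the next lemma. The case $b_t\equiv0$ is a one-step descent argument of the kind used in~\cite{wcp}. The acceleration comes from large $b_t$, which bring in all earlier iterates.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass}, let $\beta_t,b_t\ge0$ for $t\ge1$. Put $\theta_0=0$, $c_0=1$ and
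\[
\theta_t=\frac{\beta_t}{1+\beta_t-\nu\theta_{t-1}}\in[0,1),\qquad c_t=\nu+(2\nu\theta_t-1)b_t .
\]
Suppose that for every $t\ge1$,
\[
\text{\rm(A)}\quad(1+b_t)\beta_t^2\le c_{t-1},\qquad\qquad\text{\rm(B)}\quad\theta_{t+1}b_{t+1}\le b_t .
\]
Then Algorithm~\ref{alg} satisfies $\sum_{t\ge1}\frac{1+b_t}2\|\nabla f(x_t)\|^2\le L\Delta$.
\end{lemma}
\begin{proof}
Let $g_t=\nabla f(x_t)$, $F_t=f(x_t)-\frac12\|g_t\|^2$ and $u_t=z_t-z_{t-1}$. Then $u_0=-g_0$, and $g_t=\beta_tu_{t-1}-u_t$ for $t\ge1$. By (\ref{eq:int2}),
\begin{equation}\label{eq:desc}
F_{t-1}-F_t\ge-\ip{g_t}{u_t}-\tfrac\lambda2\|u_t\|^2=\tfrac{1+\nu}2\|u_t\|^2-\beta_t\ip{u_{t-1}}{u_t}.
\end{equation}
Put $\phi_t=F_t+\frac\lambda2\|z_t\|^2$, $q_t=g_t+\lambda z_t$ and $\ell_t(z)=\phi_t+\ip{q_t}{z-z_t}$. Inequality (\ref{eq:int2}) says that $\phi_s\ge\ell_t(z_s)$ for all $s,t$. Define affine functions by $\Lambda_0=\ell_0$ and $\Lambda_t=\theta_t\Lambda_{t-1}+(1-\theta_t)\ell_t$. Each is a convex combination of the $\ell_j$, so
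\[
E_t:=\phi_t-\Lambda_t(z_t)\ge0,\qquad E_0=0 .
\]

We claim that $\nabla\Lambda_t=\lambda z_t-(1-\nu\theta_t)u_t$. This holds for $t=0$. If it holds for $t-1$, then
\[
v_t:=q_t-\nabla\Lambda_{t-1}=(1+\beta_t-\nu\theta_{t-1})u_{t-1}-\nu u_t,
\qquad \theta_tv_t=\beta_tu_{t-1}-\nu\theta_tu_t ,
\]
and $\nabla\Lambda_t=q_t-\theta_tv_t$ has the claimed form. Using $\ell_t(z_t)=\phi_t$ and $\phi_t-\phi_{t-1}\le\ip{q_t}{u_t}$, we obtain
\begin{align}
E_t&=\theta_t\big(E_{t-1}+\phi_t-\phi_{t-1}-\ip{\nabla\Lambda_{t-1}}{u_t}\big)\notag\\
&\le\theta_tE_{t-1}+\beta_t\ip{u_{t-1}}{u_t}-\nu\theta_t\|u_t\|^2.\label{eq:mem}
\end{align}

Let $V_t=F_t-f_*+b_tE_t+\frac{c_t}2\|u_t\|^2$, with $b_0=0$. Then $V_0=\Delta$. Also $V_t\ge0$, because (A) implies $c_t\ge0$. Apply (A) and (B), and then (\ref{eq:desc}) and (\ref{eq:mem}):
\begin{align*}
V_{t-1}-V_t&\ge F_{t-1}-F_t+b_t(\theta_tE_{t-1}-E_t)+\tfrac{1+b_t}2\beta_t^2\|u_{t-1}\|^2-\tfrac{c_t}2\|u_t\|^2\\
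&\ge\tfrac{1+b_t}2\big(\|u_t\|^2-2\beta_t\ip{u_{t-1}}{u_t}+\beta_t^2\|u_{t-1}\|^2\big)=\tfrac{1+b_t}2\|g_t\|^2 .
\end{align*}
Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
\emph{Step 1: identities.} Put $M=\nu-\beta^2$ and $D=1+\beta^2-2\beta\sigma$. The equation for $\sigma$ gives $1-\beta\sigma=\lambda/(1-\sigma)$ and $\beta=\lambda\psi(\sigma)/(1-\sigma)$. Hence
\begin{equation}\label{eq:id}
D=\frac{\lambda^2}{(1-\sigma)^2}+\beta^2(1-\sigma^2)>0,\qquad
D+M=\lambda\frac{1+\sigma}{1-\sigma},\qquad
C(\sigma)=\frac{2D}{D+M}.
\end{equation}
Let $\theta=\beta\sigma/\nu$ and $\tau=\kappa(1-\sigma)/\sigma>1$. Then $1-\theta=1/\tau$ and $\theta=\beta/(1+\beta-\nu\theta)$. Subtracting the recursion for $\theta_t$ gives $\theta-\theta_t=\sigma\theta_t(\theta-\theta_{t-1})$. So $\theta_t$ increases and $0\le\theta-\theta_t\le\theta^t$. Consequently $D_t:=1+\beta^2-2\nu\theta_t$ decreases within $[D,2]$, and $B_t:=M/D_t$ increases to $B:=M/D$.

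\emph{Step 2: the weights.} Define
\[
b_1=M/2,\qquad b_{t+1}=\min\big\{b_t/\theta,\ b_t+\tfrac{D_t}2(B_t-b_t)\big\}.
\]
By induction, $b_t\le b_{t+1}\le B_t$. Condition (B) holds because $\theta_{t+1}\le\theta$. Condition (A) holds at $t=1$ because $(1+b_1)\beta^2\le\beta^2+M\le1$. It holds at later indices because
\[
c_t-(1+b_t)\beta^2=D_t(B_t-b_t)\ge\beta^2(b_{t+1}-b_t).
\]

Next we bound $\sum_t(1-b_t/B)$. Since $B/b_1=2/D$, the first entry attains the minimum for at most $\tau\ln(2/D)$ indices. Each of these contributes at most $1$. At every other index,
\[
1-\frac{b_t}B=1-\frac D{D_t}+\frac{2(b_{t+1}-b_t)}{D_tB}
\le\min\Big\{1,\frac{2\theta^t}D\Big\}+\frac{2(b_{t+1}-b_t)}{DB}.
\]
Compare the sum of the first terms with an integral, and telescope the second terms. This gives
\begin{equation}\label{eq:T0}
\sum_{t\ge1}\Big(1-\frac{b_t}B\Big)\le T_0:=\frac2D+\tau\Big(1+2\ln\frac2D\Big).
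\end{equation}
Let $w_t=(1+b_t)/2$. By (\ref{eq:id}), the numbers $1-C(\sigma)w_t=(B-b_t)/(1+B)$ are non-negative and non-increasing, and their sum is at most $T_0$. Thus $C(\sigma)\sum_{t\le T}w_t\ge T-T_0$, and $C(\sigma)w_t\ge1-T_0/k$ for $t\ge k$. Lemma~\ref{lem:key} now gives (\ref{eq:main}).

\emph{Step 3: the best coefficient.} The function $C$ tends to infinity at $0$ and $1$, and $C'>0$ on $[\nu,1)$. So $\sigma_*<\nu$, $\beta_*>0$ and $C_*<C(\nu)=2/(1+\nu)<2$. The identities (\ref{eq:id}) do not depend on the sign of $M$, and they show that $C_*<2$ forces $\beta_*^2<\nu$.

In terms of $\tau>0$ we have $\psi=\tau-1$ and
\[
\frac\kappa{2\tau}\le\frac1{1-\sigma^2}=\frac{(\kappa+\tau)^2}{\tau(2\kappa+\tau)}\le1+\frac\kappa{2\tau}.
\]
Choosing $\tau=(\kappa/4)^{1/3}$ gives
\[
\frac{C_*}{2\lambda}\le3\tau^2+2-2\tau\le3\tau^2+\frac3{4\tau}=3\tau^2\,\frac{\kappa+1}\kappa ,
\]
which is (\ref{eq:third}). The asymptotic equality follows from $\min_\tau\{\kappa/(2\tau)+(\tau-1)^2\}\sim3(\kappa/4)^{2/3}$. The same bounds force $\tau=\Theta(\kappa^{1/3})$ at $\sigma_*$. Then (\ref{eq:id}) gives $D=\Theta(C_*/\tau)=\Theta(\kappa^{-2/3})$, so $T_0=O(\kappa^{2/3})$.
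\end{proof}

\subsection{Gradient Descent with Periodic Extrapolation}\label{sec:per}
If only the best iterate matters, the weights in Lemma~\ref{lem:key} may be concentrated on a few indices. We do this with a schedule that depends only on $\kappa$.

Generate positive numbers $r_N,r_{N-1},\ldots,r_1$ backwards by
\[
r_N=1,\qquad s_t=\nu(1+r_t)-1,\qquad r_{t-1}=\frac{s_t}{\sqrt{1+s_t+s_t^2}} .
\]
Stop at the first term that is at most $1/\kappa$, and let $N$ be the number of terms. Thus $s_t>0$ for $2\le t\le N$. Set $a_1=1$ and $\theta_1=\beta_1=0$. For $2\le t\le N$, set
\begin{equation}\label{eq:sched}
a_t=(1+s_t)a_{t-1},\qquad\theta_t=\frac{a_{t-1}-1}{a_t-1},\qquad
\beta_t=\frac{\theta_t(1-\nu\theta_{t-1})}{1-\theta_t}.
\end{equation}
Extend $a_t$, $\theta_t$ and $\beta_t$ with period $N$.

\begin{thm}\label{thm:per}
The period satisfies $N\le3\sqrt\kappa$. Under Assumption~\ref{ass}, for every positive multiple $T$ of $N$, Algorithm~\ref{alg} with the schedule (\ref{eq:sched}) satisfies
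\[
\min_{1\le t\le T}\|\nabla f(x_t)\|^2\le\frac{2\sqrt2\,\pi\sqrt{L\mu}\,\Delta}T .
\]
\end{thm}
\noindent\textbf{Remark.} The method uses no regularized subproblem, function value or inner stopping test. We do not claim that the constant $2\sqrt2\,\pi<8.9$ is optimal. For moderate $\kappa$, Theorem~\ref{thm:const} has the smaller leading constant.

\begin{proof}
\emph{Step 1: the period.} Let $\omega=\sqrt{\mu/2}$, and write $r_t=2\omega\tan\varphi_t$ with $\varphi_t\in(0,\pi/2)$. Since $s_t=(r_t-\mu)/(1+\mu)$,
\[
r_{t-1}\le\frac{s_t}{1+s_t/2}\le\frac{r_t-\mu}{1+r_t/2}=2\omega\tan(\varphi_t-\arctan\omega).
\]
The angle starts at $\pi/2-\arctan2\omega$ and drops by at least $\arctan\omega$ per step. So the recursion stops, and
\begin{equation}\label{eq:N}
N\arctan\omega\le\pi/2-(\arctan2\omega-\arctan\omega).
\end{equation}
As $\arctan\omega\ge\pi\omega/4$, we get $N\le2/\omega\le3\sqrt\kappa$.

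\emph{Step 2: conditions (A) and (B).} The $\theta_t$ in (\ref{eq:sched}) obey the recursion of Lemma~\ref{lem:key}. Take $b_t=a_t-1$. Condition (B) is an equality inside a period and is trivial between periods. For $2\le t\le N$, the relation $\nu a_{t-1}=a_t/(1+r_t)$ gives
\[
0\le\xi_t:=b_t-\nu b_{t-1}=\frac{a_tr_t}{1+r_t}-\lambda,\qquad
c_t=a_t-\lambda-2\xi_t\ge a_t\frac{1-r_t}{1+r_t}\ge0 .
\]
Also $c_1=\nu>0$. So (A) holds whenever the coefficient $\beta_t$ vanishes, which includes the first two indices of each period. For $2\le t<N$ we have $\beta_{t+1}=\xi_t/(a_ts_{t+1})$, and
\[
a_{t+1}\beta_{t+1}^2=\frac{1+s_{t+1}}{s_{t+1}^2}\cdot\frac{\xi_t^2}{a_t}
=\frac{1-r_t^2}{r_t^2}\cdot\frac{\xi_t^2}{a_t}\le a_t\frac{1-r_t}{1+r_t}\le c_t .
\]
Thus Lemma~\ref{lem:key} applies. With $Q=\sum_{t=1}^Na_t$, it bounds the smallest squared gradient norm by $(2N/Q)\Delta/T$. It remains to show that $2N/Q\le4\pi\omega$.

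\emph{Step 3: the weight of a period.} Let $P_t=a_t/\sum_{j=t}^Na_j$. We show by backward induction that $P_t\le r_t^2+2\mu$. This is clear for $t=N$. For the inductive step, write $s=s_t$, $\rho=1+s\le2$ and $\bar P=r_t^2+2\mu$. Then
\[
P_{t-1}=\frac{P_t}{P_t+\rho},\qquad r_{t-1}^2=\frac{s^2}{s^2+\rho},\qquad r_t=s+\mu\rho .
\]
Therefore
\[
P_{t-1}-r_{t-1}^2\le\frac{\rho(\bar P-s^2)}{(\bar P+\rho)(s^2+\rho)}
=\frac{2\mu\rho(s^2+\rho)+\mu^2\rho^3}{(\bar P+\rho)(s^2+\rho)}\le2\mu ,
\]
where the last step uses $\mu^2\rho^3\le4\mu^2\rho\le2\mu\bar P(s^2+\rho)$. Since $r_1\le\mu$, we conclude that $1/Q=P_1\le4\omega^2(1+\omega^2)$.

If $\omega\ge1/6$, then $Q\ge N$ gives $2N/Q\le2\le4\pi\omega$. If $\omega<1/6$, then $\arctan2\omega-\arctan\omega\ge\omega/(1+4\omega^2)\ge0.9\omega$. Combining (\ref{eq:N}) with $\arctan\omega\ge\omega/(1+\omega^2)$ gives
\[
2N/Q\le8\omega(\pi/2-0.9\omega)(1+\omega^2)^2\le8\omega(\pi/2+3.2\omega^2-0.9\omega)\le4\pi\omega .\qedhere
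\]
\end{proof}

\subsection{Lower Bounds}
We now match the leading constants of both inequalities in (\ref{eq:main}). By a \emph{method} we mean a measurable rule that produces an infinite sequence. It chooses $x_{t+1}$ from $L$, $\mu$, the points $x_0,\ldots,x_t$, the function values and gradients at these points, and possibly a random seed.

\begin{thm}\label{thm:all}
Fix $L$, $\mu$ and $k\ge1$. Suppose that a method satisfies
\[
\E\sum_{t=k}^\infty\|\nabla f(x_t)\|^2\le \widehat C L\,\big(f(x_0)-f_*\big)
\]
for every $x_0$ and every $f:\R\to\R$ obeying Assumption~\ref{ass}. Then $\widehat CL\ge\frac13L^{2/3}\mu^{1/3}$. If the method is deterministic, then $\widehat C\ge C_*$.
\end{thm}
\noindent\textbf{Remark.} The factor $\sqrt{L\mu}$ is therefore impossible for this sum, however long the burn-in $k$ is. The hard function is a concave slope that ends in a steep wall at an unknown place. The term $1/(1-\sigma^2)$ in $C(\sigma)$ is the cost of descending slowly. The term $\psi(\sigma)^2$ is the cost of hitting the wall quickly.

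\begin{proof}
Take $x_0=1$. For $p\in[1,\infty]$ define $f_p$ by $f_p(1)=0$ and
\[
f_p'(x)=\begin{cases}-\mu\max\{x,1\},&x\le p,\\ x-(1+\mu)p,&x>p.\end{cases}
\]
For finite $p$, this function obeys Assumption~\ref{ass}. Its gap is $\frac\mu2(p^2-1)+\frac12\mu^2p^2\le\mu^2p^2/(2\lambda)$. Let $S(p)=\mu^{-2}\sum_{t\ge k}f_p'(x_t)^2$, taken along the run on $f_p$. The hypothesis gives $\E S(p)\le Kp^2$, where $K=\widehat C/(2\lambda)$.

From now on, $x_t$ denotes the run on $f_\infty$ with the same seed, and $y_t=\max_{j\le t}x_j$. If $y_t\le p$, the two runs agree up to and including $x_{t+1}$. If $y_t\le p$ for all $t$, then $S(p)=\infty$. Hence $y_t\to\infty$ almost surely. When $y_t\le p<x_{t+1}$,
\begin{equation}\label{eq:wall}
f_p'(x_{t+1})=\mu p\,\psi(p/x_{t+1}).
\end{equation}

\emph{Deterministic methods.} For $t\ge k$ let $R_t=y_t^{-2}\sum_{j=k}^t\max\{x_j,1\}^2$ and $\sigma_t=y_t/y_{t+1}$. The choice $p=y_t$ gives $R_t\le K$. If $\sigma_t<1$, then (\ref{eq:wall}) strengthens this to $R_t+\psi(\sigma_t)^2\le K$, and $R_{t+1}=1+\sigma_t^2R_t$. In that case,
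\[
R_{t+1}-R_t=(1-\sigma_t^2)\Big(\frac1{1-\sigma_t^2}-R_t\Big)\ge(1-\sigma_t^2)\,\frac{C_*-\widehat C}{2\lambda}.
\]
If $\sigma_t=1$, then $R_{t+1}\ge R_t$. Since $y_t\to\infty$, we have $\prod_t\sigma_t^2=0$ and hence $\sum_t(1-\sigma_t^2)=\infty$. As $R_t$ is bounded, $\widehat C\ge C_*$.

\emph{Randomized methods.} Let $Y_1<Y_2<\cdots$ be the values of $x_t$ at the times $t\ge k$ with $x_t>y_{t-1}$. For $p\in[Y_i,Y_{i+1})$, equation (\ref{eq:wall}) and $\psi(\sigma)\ge\kappa\ln(1/\sigma)-1$ give
\[
S(p)\ge\sum_{j\le i}Y_j^2+p^2\big(\kappa\ln(Y_{i+1}/p)-1\big)_+^2 .
\]
Fix $A>1$ and integrate $S(p)p^{-3}$ over $[1,10A]$. For each $i$ with $Y_i<A$, put $n_i=\kappa\ln(\min\{Y_{i+1},A\}/Y_i)$. The term $Y_i^2$ on $[Y_i,10A]$ and the last term on $[Y_i,\min\{Y_{i+1},A\}]$ together contribute at least
\[
0.495+\frac{(n_i-1)_+^3}{3\kappa}\ge\frac{\kappa^{-1/3}n_i}3 .
\]
Here we used $\kappa\ge1$ and the inequality $x_+^3\ge\kappa^{2/3}x-0.4\kappa$. Summing over $i$ and taking expectations,
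\[
K\ln(10A)\ge\tfrac13\kappa^{2/3}\,\E\big(\ln(A/Y_1)\big)_+ .
\]
Divide by $\ln A$ and let $A\to\infty$. Bounded convergence gives $K\ge\kappa^{2/3}/3$. Since $2\lambda\ge1/\kappa$, we obtain $\widehat C\ge\kappa^{-1/3}/3$.
\end{proof}

\begin{thm}\label{thm:lti}
Consider a method $x_t=x_0-\frac1L\sum_{j=1}^t\alpha_j\nabla f(x_{t-j})$ with $0<\inf_j\alpha_j\le\sup_j\alpha_j<\infty$. Let $\sigma\in(0,1)$ solve $\sum_{j\ge1}\alpha_j\sigma^j=\kappa$. Then
\[
\liminf_{T\to\infty}\ \sup_{d,f,x_0}\ \frac{T\min_{1\le t\le T}\|\nabla f(x_t)\|^2}{L\Delta}\ge C(\sigma)\ge C_*,
\]
where $f:\R^d\to\R$ obeys Assumption~\ref{ass} and $\Delta>0$.
\end{thm}
\noindent\textbf{Remark.} This class contains GD, heavy ball and Nesterov's method with any constant step size and any constant momentum in $[0,1)$. After an index shift, it also contains (\ref{eq:gde}). Algorithm~\ref{alg} has $\alpha_j=1+\beta+\cdots+\beta^j$, and the equation for $\sigma$ becomes $(1-\sigma)(1-\beta\sigma)=\lambda$. So the best-iterate constant in Theorem~\ref{thm:const} is exact for each admissible $\beta$.

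\begin{proof}
Let $y_t$ be the iterates on $-\mu x^2/2$ from $y_0=1$. The increments $U_t=y_t-y_{t-1}$, with $U_0=1$, satisfy $U_t=\mu\sum_{j=1}^t\alpha_jU_{t-j}$. Thus $\sigma^tU_t$ is the renewal sequence of the probability distribution $(\mu\alpha_j\sigma^j)_{j\ge1}$, which is aperiodic and has finite mean. By the renewal theorem~\cite{efp}, it converges to the reciprocal of that mean. Hence $y_t$ increases and $y_t/y_{t+1}\to\sigma$.

Define $\chi:\R\to\R$ by $\chi'(x)=-\mu\max\{x,0\}$ for $x\le1$ and $\chi'(x)=x-1-\mu$ for $x>1$. Started on $\chi$ at $1/y_i$, the method has gap at most $\mu^2/(2\lambda)$, and its iterates are $y_t/y_i$ for $t\le i+1$.

Let $f$ be a sum of copies of $\chi$ in separate coordinates $i=0,\ldots,T+J$, with coordinate $i$ started at $1/y_i$. The method acts on each coordinate separately. So for $1\le t\le T$,
\[
\mu^{-2}\|\nabla f(x_t)\|^2\ge\psi(y_{t-1}/y_t)^2+\sum_{i=t}^{t+J}(y_t/y_i)^2 .
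\]
The right side tends to $\psi(\sigma)^2+\sum_{j=0}^J\sigma^{2j}$ as $t\to\infty$. Given $0<K<C(\sigma)/(2\lambda)$, choose $J$ and $t_0$, independently of $T$, so that it is at least $K$ for $t>t_0$. Add $\lceil K\rceil$ further copies of each coordinate $i\le t_0$. Then $\|\nabla f(x_t)\|^2\ge\mu^2K$ for all $1\le t\le T$, while $\Delta\le(T+O(1))\mu^2/(2\lambda)$. Let $T\to\infty$ and then $K\uparrow C(\sigma)/(2\lambda)$.
\end{proof}

\subsection{The Exact Rate of the Original GDE}
The last result shows why we changed the update.

\begin{thm}\label{thm:orig}
Under Assumption~\ref{ass}, run (\ref{eq:gde}) with $h=\eta L>0$, and let $T\ge2$.
\begin{itemize}
\item[(a)] If $h\le1/2$, then
\begin{equation}\label{eq:exact}
\min_{1\le t\le T}\|\nabla f(x_t)\|^2\le\frac{L\Delta}{T(h-\lambda h^2/2)+1/2-\lambda h^2}.
\end{equation}
\item[(b)] For every $h<2/3$, the two sides of (\ref{eq:exact}) are equal and positive for some one-dimensional $f$ obeying Assumption~\ref{ass}.
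\item[(c)] If $1/2<h<2/3$, then $\sum_{t\ge1}\|\nabla f(x_t)\|^2\le L\Delta/(3h-9h^2/2)$. If $h\ge2/3$, the gradients stay bounded away from zero on $f(x)=Lx^2/2$ with $x_0=1$.
\end{itemize}
\end{thm}
\noindent\textbf{Remark.} The factor of (\ref{eq:gde}) exceeds $3L/2$ for every step size and every $\mu$. In the worst case, this update is thus slower than tuned GD. The proof also shows that the right side of (\ref{eq:xu}), negative term included, is always at least $3.2\Delta/(\eta T)$. So (\ref{eq:exact}) improves (\ref{eq:xu}) on every instance, and it allows steps six times longer.

\begin{proof}
Let $e_t=g_t-g_{t-1}$, $G_t=\|g_t\|^2$ and $\delta=h-\lambda h^2/2$, and recall that $g_0=0$. Then $x_t-x_{t+1}=h(g_t+e_t)$ for $t\ge1$. We use the identities
\begin{gather*}
2\ip{g_t}{e_t}=G_t-G_{t-1}+\|e_t\|^2,\qquad 2\ip{g_t}{e_{t+1}}=G_{t+1}-G_t-\|e_{t+1}\|^2,\\
2\ip{e_t}{e_{t+1}}=\|g_{t+1}-g_{t-1}\|^2-\|e_t\|^2-\|e_{t+1}\|^2 .
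\end{gather*}

(a) Expanding (\ref{eq:int1}) with $x=x_t$ and $x'=x_{t+1}$ gives
\begin{align*}
f(x_t)-f(x_{t+1})\ge{}&\delta G_t+\tfrac{h-\lambda h^2}2(G_t-G_{t-1})+\tfrac{\nu h}2(G_{t+1}-G_t)\\
&+\tfrac{\nu h}2\|g_{t+1}-g_{t-1}\|^2+\tfrac{1-2h}2\big(\lambda h\|e_t\|^2+\nu\|e_{t+1}\|^2\big).
\end{align*}
Sum over $1\le t<T$. From the second line, keep only the terms $\|g_2-g_0\|^2=G_2$ and $\|e_1\|^2=G_1$. Adding $f(x_T)-f_*\ge G_T/2$ yields
\[
\Delta\ge\delta\sum_{t=1}^{T-1}G_t+\tfrac{h-\lambda h^2}2G_{T-1}+\tfrac{\nu h}2(G_T-G_1+G_2)+\tfrac{\lambda h(1-2h)}2G_1+\tfrac12G_T .
\]
Each $G_t$ has a non-negative total coefficient, since $\delta\ge\nu h/2$. The coefficients sum to $T\delta+\frac12-\lambda h^2$, which proves (\ref{eq:exact}).

(b) Let $f'=-1$ on $(-\infty,0]$ and at the points $x_1=0$ and $x_t=th$ for $2\le t\le T$. Between consecutive points at distance $l$, let $f'$ rise with slope $1$ over length $\lambda l$ and then fall with slope $-\mu$. Beyond $x_T$, let $f'$ have slope $1$. These points are the iterates of (\ref{eq:gde}). Since $\lambda l<1$, the function decreases up to its minimizer $x_T+1$. It loses $l-\lambda l^2/2$ on each interval and $1/2$ after $x_T$. So $\Delta=T\delta+\frac12-\lambda h^2$.

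(c) The descent lemma gives
\begin{equation}\label{eq:dl}
f(x_t)-f(x_{t+1})\ge\big(h-\tfrac{h^2}2\big)G_t+\tfrac{h-h^2}2(G_t-G_{t-1})+\tfrac{h(1-2h)}2\|e_t\|^2 .
\end{equation}
Summing and using $\sum_{t\le T}\|e_t\|^2\le4\sum_{t\le T}G_t$ proves the first claim. For the second, $x_1=1$, $x_2=1-2h$, and $x_{t+1}=(1-2h)x_t+hx_{t-1}$ for $t\ge2$. The signs alternate, so $|x_{t+1}|=(2h-1)|x_t|+h|x_{t-1}|$. As $3h-1\ge1$, induction gives $|x_t|\ge1/3$.

Finally, we verify the remark. We have $\|x_{t+1}-x_t\|^2/h^2=G_t+(G_t-G_{t-1})+2\|e_t\|^2$. For $h\le1/12$, summing (\ref{eq:dl}) and comparing the three sums gives
\[
\frac1{h^2}\sum_{t<T}\|x_{t+1}-x_t\|^2\le\frac{4\Delta}{h(1-2h)}\le\frac{4.8\Delta}h .\qedhere
\]
\end{proof}

\section{Conclusions}
The original GDE gives no worst-case gain over tuned GD, whatever its constant step size. Taking the gradient step from the extrapolated point gives a gain that grows without bound as the negative curvature shrinks. A constant coefficient attains the factor $C_*L=\Theta(L^{2/3}\mu^{1/3})$, which is exactly optimal in the senses of Theorems~\ref{thm:all} and~\ref{thm:lti}. A periodic schedule attains the order $\sqrt{L\mu}$ for the best iterate. We have not determined the exact constant for randomized methods or the best constant in front of $\sqrt{L\mu}$, and we have not treated stochastic gradients.

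\end{document}
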